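\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.4in]{geometry}
\newtheorem{example}{Example}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{definition}[example]{Definition}
\newtheorem{assu}[example]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Invariant Risk Minimization in Polynomial Time,\\ with Fewer Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A predictor can be determined by the data and still be out of reach.
Invariant prediction \cite{peters,irm} compares data from several environments in order to separate the correlations that will persist from those that will not.
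Most of its theory is about uniqueness: with enough environments, only the correct predictor passes the test of invariance.
A learner also has to find that predictor.

Picture a group of hospitals that want to predict a clinical score from $d$ measurements.
Some $r$ unknown combinations of these measurements relate to the score in the same way everywhere, while the others reflect local practice.
The patients differ between hospitals, and so does the noise in the score.
How many hospitals must join the study, and what should they compute?

The main theorem on Invariant Risk Minimization (IRM), due to Arjovsky, Bottou, Gulrajani and Lopez-Paz \cite[Theorem 9]{irm}, addresses the first question.
With more than $d-r+d/r$ environments in general position, a certain system of polynomial equations admits only the invariant predictor.
The theorem gives no way to solve this system, and we will see that solving it under the same hypotheses is NP-hard.

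\paragraph{Contributions}
We show that when the second moments of the inputs fluctuate across environments according to a Gaussian law, the invariant predictor can be \emph{computed} from fewer environments than \cite{irm} uses to \emph{identify} it.
For every fixed $\eta>0$, large $d$, and every rank $r$,
\[
 d-r+\max\{2,\ \eta\, d/r\}
\]
environments suffice to reach accuracy $\varepsilon$ in $O(d^3\log(1/\varepsilon))$ operations.
At least $d-r+1$ environments are needed for identification, so our count is within one environment of optimal whenever $r$ is a fixed fraction of $d$.
The algorithm follows one principle:
\begin{center}
\emph{To find the invariant predictor, flatten the cloud of its per-environment gradients.}
\end{center}
Section~\ref{sec:costs} reviews earlier approaches.
Section~\ref{sec:alg} builds the algorithm.
Section~\ref{sec:theory} states the guarantee and the lower bounds.
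Section~\ref{sec:outlook} discusses what remains open, and the appendices contain all proofs.

\section{The many costs of invariance}
\label{sec:costs}

We work in the model of \cite[Theorem 9]{irm}. In each environment $e=1,\dots,m$,
\[
 Y^e=Z_1^e\cdot\gamma+\epsilon^e,\qquad X^e=S(Z_1^e,Z_2^e)\in\RR^d .
\]
The centered noise $\epsilon^e$ is independent of $Z_1^e\in\RR^c$, but may depend on $Z_2^e$.
The matrix $S$ is unknown, and $\tilde SS(z_1,z_2)=z_1$ for some matrix $\tilde S$.
The invariant predictor is $\beta=\tilde S^\top\gamma$.
As in \cite{irm}, the learner has the population moments $\Sigma_e=\EE[X^e{X^e}^\top]$ and $\rho_e=\EE[X^eY^e]$.
Half the gradient of the squared risk at a predictor $v$ is
\[
 g_e(v)=\Sigma_ev-\rho_e=\Sigma_e(v-\beta)-b_e,\qquad b_e:=\EE[X^e\epsilon^e].
\]

\begin{example}
Let $S=I$ and $Z_2^e=a_e\epsilon^e+N^e$, where $\epsilon^e$ has unit variance and is independent of $(Z_1^e,N^e)$.
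Then $\beta=(\gamma,0)$ and $g_e(\beta)=-(0,a_e)$.
\end{example}

Here the gradients at $\beta$ neither vanish nor agree.
What distinguishes $\beta$ is that they lie in a common proper subspace, orthogonal to $\beta$.

\begin{definition}\label{def:inv}
A predictor $v$ is \emph{invariant with rank $r$} if it belongs to an $r$-dimensional subspace orthogonal to $g_1(v),\dots,g_m(v)$.
\end{definition}

Equivalently, $v=\Phi^\top w$ for a representation $\Phi$ of rank $r$ that satisfies the IRM constraints $\Phi g_e(v)=0$.
The predictor $\beta$ is invariant with every rank $1\le r\le c$. Throughout, $1\le r<d$ and $k:=d-r$.

The environments are in \emph{linear general position} of degree $r$ if $m>k+d/r$ and, for all $v\neq\beta$, the $g_e(v)$ span more than $k$ dimensions.
Theorem~9 of \cite{irm} says that no predictor other than $\beta$ is then invariant with rank $r$.
Their Theorem~10 adds that, for fixed $(b_e)$ and $m>k+d/r$, almost every tuple $(\Sigma_e)$ is in general position.
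Later work studies nonlinear classes \cite{thesis}, finite samples \cite{ahuja}, and failures of the IRM objective \cite{kamath,rosenfeld}.
In particular, Rosenfeld et al.\ \cite{rosenfeld} find the exact number of environments for its global minimizer in a Gaussian classification model.
There are four natural routes from such results to an algorithm.

First, we could solve the constraints directly.
Gu et al.\ \cite{gu} prove that finding an invariant \emph{subset of variables} is NP-hard, even when it is identifiable, and Zhou et al.\ \cite{zhou} give a conditional barrier for invariant subspaces.
A reduction in the spirit of \cite{gu} shows that general position does not remove the difficulty.

\begin{proposition}\label{prop:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $\beta$ with error below $1/2$ on all instances of the model that have rational moments and lie in linear general position of degree $r=c>d/2$.
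\end{proposition}

Second, we could assume that more things stay fixed.
The causal Dantzig \cite{dantzig} asks that $b_e$ not depend on $e$.
Feature matching \cite{ifm} and invariant-feature subspace recovery \cite{isr} can succeed with logarithmically many environments, or even two, by using that the invariant features keep their distribution.
Neither property holds in the model above.

Third, we could minimize the variance of the gradients across environments \cite{koyama}.
This is a least-squares problem, and we use it as a starting point. Its solution is generally not $\beta$ when the $b_e$ differ.

Fourth, we could minimize a surrogate for the rank of the matrix of gradients.
The convex choice is the nuclear norm \cite{recht}, which can need order $d^2$ environments (Proposition~\ref{prop:nuclear}).
The log-determinant \cite{fazel,mohan} is closer to the rank, but the recovery guarantees that we know for it are local \cite{kv,kraemer}.
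A global analysis of this surrogate is the core of our proof.

\section{Algorithms for finding the invariant predictor}
\label{sec:alg}

Put $n=m-1$ and $p=n-k$.
Let $H\in\RR^{m\times n}$ have orthonormal columns orthogonal to the all-ones vector, and define
\[
 Q(v)=[g_1(v),\dots,g_m(v)]\,H\in\RR^{d\times n},\qquad F(v)=Q(v)^\top v\in\RR^n .
\]
Definition~\ref{def:inv} gives two kinds of information: $Q(\beta)$ has rank at most $k$, and $F(\beta)=0$.
The proof in \cite{irm} uses only the first kind. We save environments by using both.
Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_i(\cdot)$ is the $i$-th largest singular value.

\subsection{From the IRM penalty to four moves}

The algorithm maintains a predictor $v$ and a radius $R$, meant to satisfy $\|v-\beta\|\le R$.
The constants $\theta,\delta,\tau,K,M,p_0,r_1,\eta_1,R_0$ are chosen in Appendix~\ref{app:main}.

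\subsubsection{Descending a log-determinant}

The IRM penalty $\sum_e\|\Phi g_e(v)\|^2$ can be made small by shrinking $\Phi$.
We center the gradients, let $v$ vary independently of $\Phi$, and add a barrier against this collapse:
\[
 \mathbb D_s(v)=\min_{\Phi\in\RR^{d\times d}}\ \|\Phi Q(v)\|_F^2+s\big(\|\Phi\|_F^2-\log\det\Phi^\top\Phi-d\big).
\]
Writing $Q=Q(v)$ and
\[
 L=(I_d+QQ^\top/s)^{-1},\qquad L'=(I_n+Q^\top Q/s)^{-1},
\]
the minimum is attained at $\Phi^\top\Phi=L$, and $\mathbb D_s(v)=s\log\det(I+QQ^\top/s)$.
The trace of $L$ acts as the rank of the representation.
With $\xi=\frac12\nabla\mathbb D_s(v)$, the move \textsc{Descend} is
\[
 v\leftarrow v-\frac{\theta R}{2}\,\frac{\xi}{\|\xi\|},
\]
and it does nothing if $\xi=0$. Normalized steps of geometrically decreasing length are classical \cite{goffin}.

\subsubsection{Projecting on the orthogonality constraints}

Let $J_v$ be the Jacobian of $F$ at $v$, and let $F_v(v')=F(v)+J_v(v'-v)$.
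The move \textsc{Project} replaces $v$ by the nearest point of the convex set $\{v':\|F_v(v')\|\le12R^2\}$.

\subsubsection{Shaking the iterate}

We will prove that $-\xi$ makes an acute angle with the direction of $\beta$ at all but an exponentially small fraction of points.
The iterate depends on the data, however, and could be one of the exceptions.
The move \textsc{Shake} adds a random vector to prevent this, an idea familiar from adaptive data analysis \cite{dwork}.
The vector is uniform in a ball, either for the Euclidean norm or for the norm
\[
 \|x\|_{J_v}=\big(\|x\|^2+\|J_vx\|^2/\tau^2\big)^{1/2}.
\]
The second choice puts the noise in the few directions that \textsc{Project} leaves undetermined.

\subsubsection{Searching for the kernel}

When $m=k+2$, too few singular values of $Q(v)$ may be small for the gradient to be reliable.
But then only boundedly many guesses for the kernel need to be tried, as in the kernel attack on the MinRank problem \cite{goubin}.
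Let $\hat\Sigma$ and $\bar g$ be the averages of the $\Sigma_e$ and the $g_e$, and put
\[
 Q^+(v)=\big[\,Q(v),\ \bar g(v)/\|\hat\Sigma\|\,\big]\in\RR^{d\times m},\qquad \iota=\mathbf 1\{k>d/3\}.
\]
Let $U_1,V_1$ collect the left and right singular vectors of $Q^+(v)$ whose singular values exceed $MR$.
Let $V_2$ collect the other $j$ right singular vectors.
Take an $M^{-2}$-net of the $j\times2$ matrices whose two singular values lie in $[\frac12,1]$.
For each $Z$ in the net, compute
\[
 v_Z\in\operatorname*{arg\,min}_{\|v'-v\|\le2R}\ \|(I-U_1U_1^\top)\,Q^+(v')\,V_2Z\|_F^2+\iota\|F_v(v')\|^2 .
\]
The move \textsc{Search} returns the $v_Z$ that minimizes $s_{k+1}(Q^+(v_Z))+\iota\|F(v_Z)\|$.

\subsection{Implementation details}
\label{sub:impl}

Call the rank \emph{low} if $r<r_1$, \emph{medium} if $r_1\le r\le\eta_1d$, and \emph{high} if $r>\eta_1d$.
Keep $m=k+2$ environments if the rank is high, and $m=k+\lceil\eta d/r\rceil$ otherwise. In all cases $m\le2d$.

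\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
If $k>d/3$, start from $v=\arg\min\|Q(v)\|_F$ and $R=R_0$. Otherwise start from $v=0$ and $R=1$.
Until $R\le\varepsilon$, do the following and then multiply $R$ by $1-\delta$.
\begin{itemize}
\item \emph{Low rank.} \textsc{Project}.
\item \emph{Medium rank.} \textsc{Project}. \textsc{Shake} in $\{\|x\|_{J_v}\le KR\}$, with the Jacobian used to project. \textsc{Descend} with $s=32\max(r,p)R^2/d$.
\item \emph{High rank.} \textsc{Shake} in $\{\|x\|\le\delta R\}$ and set $s=M^2R^2$. If $\tr L'\ge p_0$, \textsc{Descend}. Otherwise, \textsc{Search}.
\end{itemize}
\end{minipage}}
\end{center}

The test before \textsc{Search} keeps the size of its net bounded.
A least-squares problem with one convex quadratic constraint reduces to an eigendecomposition and a monotone scalar equation.
We use real arithmetic and charge $O(d^3)$ operations for each of these, so an iteration costs $O(d^3)$.

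\section{Invariance, randomness and generalization}
\label{sec:theory}

By Proposition~\ref{prop:hard}, an efficient algorithm needs more than general position.
We follow the scheme of \cite[Theorem 10]{irm}, where $\beta$ and the $b_e$ are fixed first and the $\Sigma_e$ vary afterwards.
In place of ``almost every $(\Sigma_e)$'', we consider all but an exponentially small Gaussian measure.

\subsection{Generalization theory in polynomial time}

\begin{assu}\label{a:random}
The environments lie in \emph{random position} with parameter $\kappa\ge1$ if $\beta$ and $(b_e)$ are deterministic, $\Sigma_e=\bar\Sigma+W_e$, and:
\begin{enumerate}
\item[(i)] the $W_e$ are independent copies of a centered Gaussian symmetric matrix $W$ such that, for all symmetric $A$,
\[
 \frac{\|A\|_F^2}{\kappa d}\le\Var\langle W,A\rangle\le\frac{\|A\|_F^2}{d};
\]
\item[(ii)] $\bar\Sigma\succeq12I$ is deterministic, with condition number at most $\kappa$;
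\item[(iii)] $1/\kappa\le\|\beta\|\le1$.
\end{enumerate}
\end{assu}

The scales in (i) and (iii) fix the units of $X$ and $Y$, which the learner must therefore know up to constant factors.
The covariance of $W$ is unknown and need not be isotropic, so any well-conditioned invertible mixing $S$ is allowed.
Condition (ii) makes the $\Sigma_e$ positive definite except with exponentially small probability.

In words, our theorem says that the term $d/r$ in the count of \cite{irm} can be multiplied by an arbitrarily small constant, down to a floor of two, while making the predictor computable.

\begin{theorem}\label{thm:main}
For every $\eta\in(0,\frac12]$ and $\kappa\ge1$ there is a constant $C$ with the following property.
Let $d\ge C$ and $1\le r<d$.
Assume that $\beta$ is invariant with rank $r$, that the environments lie in random position with parameter $\kappa$, and that $\|b_e\|\le\sqrt d/C$ for all $e$.
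If
\[
 m\ \ge\ d-r+\max\{2,\ \eta\,d/r\},
\]
then for every $\varepsilon\in(0,\frac12)$ the algorithm of Section~\ref{sub:impl} returns $\hat v$ with $\|\hat v-\beta\|\le\varepsilon$ in $Cd^3\log(1/\varepsilon)$ operations, with probability at least $1-C\log(1/\varepsilon)e^{-d/C}$.
\end{theorem}

In any test environment $e$, the risks of $\hat v$ and $\beta$ then differ by at most $2\varepsilon\|b_e\|+\varepsilon^2\|\Sigma_e\|$.
The bound on the training $b_e$ is mild.
Since $\|b_e\|^2\le\|\Sigma_e\|\,\EE[(\epsilon^e)^2]$, it holds for large $d$ whenever these two factors stay bounded.

The theorem improves on \cite[Theorem 9]{irm} in two ways.
First, it computes the predictor, with no initial guess and no condition on the small singular values of $[b_1,\dots,b_m]$.
Second, it never needs more environments, and it needs strictly fewer for every $r\le d/2$.
In exchange, its hypotheses are stronger than general position, so it does not contain the earlier theorem as a special case.

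\subsection{On convex relaxations and the number of environments}

Little room is left below our count.

\begin{proposition}\label{prop:lower}
Let $\beta$ be invariant with rank $r$, under Assumption~\ref{a:random}. If $m\le d-r$, then almost surely infinitely many predictors are invariant with rank $r$.
\end{proposition}

The standard convex relaxation does not reach our count.

\begin{proposition}\label{prop:nuclear}
Under Assumption~\ref{a:random}, let $Q(\beta)$ have rank exactly $k$.
If $\min(r,p)\,rp<kd/(128\kappa)$, then with probability at least $\frac12$ the predictor $\beta$ does not minimize the nuclear norm of $Q(v)$.
\end{proposition}

Table~\ref{tab} compares these numbers at three ranks.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & $r=1$ & $r=\sqrt d$ & $r=d/10$\\
\midrule
Necessary for the nuclear norm & $\Omega(d^2)$ & $(1+\Omega(1))d$ & $0.9d+\Omega(\sqrt d)$\\
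Identification in \cite{irm} & $2d$ & $d+1$ & $0.9d+11$\\
\textbf{Polynomial time (ours)} & $(1+\eta)d$ & $d-(1-\eta)\sqrt d$ & $0.9d+2$\\
Necessary for identification & $d$ & $d-\sqrt d+1$ & $0.9d+1$\\
\bottomrule
\end{tabular}
\caption{Numbers of environments, for fixed $\kappa$, fixed small $\eta$, and large $d$.}
\label{tab}
\end{table}

\section{Looking forward: a short dialogue}
\label{sec:outlook}

\noindent[\textsc{Logan} and \textsc{Odette} are waiting for a train.]
\begin{description}
\item[\textsc{Logan}:] The penalty is not convex. Why should its gradient know where $\beta$ is?
\item[\textsc{Odette}:] A wrong predictor adds a Gaussian matrix to $Q(\beta)$. Integrate by parts, and the slope in the direction of the error becomes a Laplacian, of order $\tr L\cdot\tr L'$. There are directions of negative curvature, but together they contribute much less.
\item[\textsc{Logan}:] Should I run this on my data?
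\item[\textsc{Odette}:] Not with these constants. They are very large, and the paper has no experiments. Also, like the theorem it improves, it starts from exact moments.
\item[\textsc{Logan}:] My environments are not Gaussian either, and their $b_e$ probably depend on their $\Sigma_e$.
\item[\textsc{Odette}:] The proof covers neither case. Nor does it say whether $d-r+2$ environments are enough, in polynomial time, when $r$ is much smaller than $d$. I would start with that one.
\end{description}

\appendix

\section{Additional results}
\label{app:add}

This appendix works under the hypotheses of Theorem~\ref{thm:main}, with $m\le2d$.
Constants depend only on $(\eta,\kappa)$, and $d$ is large enough in terms of them.
An event holds \emph{with high probability} if it fails with probability $e^{-\Omega(d)}$.
We use concentration of Lipschitz functions in Gauss space and on the sphere, and three standard facts \cite{vershynin}.
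\begin{enumerate}
\item[(F1)] $\PP(\chi^2_N>2N)\le e^{-N/8}$.
\item[(F2)] A Gaussian vector in $\RR^N$, with any mean and covariance $\succeq\sigma^2I$, has norm at most $\zeta\sigma\sqrt N$ with probability at most $(2\zeta)^N$. (Multiply the largest density by the volume of the ball.)
\item[(F3)] In an $N$-dimensional normed space, a $\zeta$-separated subset of a ball of radius $b$ has at most $(1+2b/\zeta)^N$ points. All our nets are maximal separated sets.
\end{enumerate}

Put $\alpha=1/(2\kappa)$ and
\[
 A_j=\sum_eH_{ej}\Sigma_e,\qquad \G(y)=[A_1y,\dots,A_ny],\qquad B=Q(\beta)=-[b_1,\dots,b_m]H.
\]
The $A_j$ are independent copies of $W$, independent of $\hat\Sigma$.
The matrix $B$ is deterministic, has rank at most $k$, and satisfies $B^\top\beta=0$.
For unit $x,y$, the symmetric part of $xy^\top$ has squared Frobenius norm in $[\frac12,1]$. Hence
\begin{equation}\label{eq:cov}
 \frac{\alpha\|y\|^2}{d}\,I\preceq\operatorname{Cov}(A_jy)\preceq\frac{\|y\|^2}{d}\,I .
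\end{equation}
With $J:=J_\beta=(\G(\beta)+B)^\top$, symmetry of the $A_j$ gives $Jy=\G(y)^\top\beta+B^\top y$ and
\begin{equation}\label{eq:expand}
\begin{aligned}
 Q(\beta+y)&=B+\G(y), & F(\beta+y)&=Jy+\G(y)^\top y,\\
 J_{\beta+y}&=J+2\G(y)^\top, & F(v')-F_v(v')&=\G(v'-v)^\top(v'-v).
\end{aligned}
\end{equation}

Let $\mathcal O$ be the event that $\|\G(y)\|\le12\|y\|$ for all $y$ and $\|W_e\|\le6$ for all $e$.
It has high probability.
Indeed, for unit $x,y,z$, the variables $x^\top\G(y)z$ and $x^\top W_ex$ have variance at most $1/d$.
Their suprema are at most twice their maxima over $\frac16$-nets and $\frac14$-nets respectively, so $\PP(\mathcal O^c)\le13^{4d}e^{-18d}+4d\,9^de^{-9d/2}$.
On $\mathcal O$, we have $\frac12\bar\Sigma\preceq\Sigma_e\preceq\frac32\bar\Sigma$.

The first lemma follows from the Gaussian change of variables formula, whose general form is due to Ramer \cite{ramer}.
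We write $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of a linear map.

\begin{lemma}\label{lem:ramer}
Let $\Gamma$ be standard Gaussian in $\RR^N$, and let $\Psi:\RR^N\to\RR^N$ be smooth with $\|D\Psi\|\le\frac12$. Then, evaluating $\Psi$ and $D\Psi$ at $\Gamma$,
\[
 \EE\exp\big(\tr D\Psi-\langle\Psi,\Gamma\rangle-\tfrac12\|\Psi\|^2-\|D\Psi\|_{HS}^2\big)\le1 .
\]
\end{lemma}

The second says that the gradient at a fixed point is very rarely misleading, even given the linearized orthogonality constraints at that point.
For $\chi>0$, put
\[
 \theta(\chi)=\frac{\alpha}{32+640/(\alpha\chi)},\qquad c(\chi)=\frac{\alpha^2\chi}{320}.
\]

\begin{lemma}\label{lem:align}
Fix $y\ne0$ and positive numbers $\chi,s,r_0,p_0$ such that
\begin{equation}\label{eq:cond}
 \min(r_0,p_0)\ge\frac{144}{\alpha^5\min(1,\chi)},\qquad r_0p_0\ge\chi d,\qquad s\le\frac{r_0p_0\max(r_0,p_0)}{\chi d^2}\|y\|^2 .
\end{equation}
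Evaluate $L,L',\xi$ at $\beta+y$.
Call $y$ \emph{misleading} if $\tr L\ge r_0$, $\tr L'\ge p_0$, $\|\G(y)^\top\beta\|\le12\|y\|$, and either $\xi=0$ or $\langle\xi,y\rangle<\theta(\chi)\|\xi\|\|y\|$. Then
\[
 \PP(y\text{ is misleading}\mid Jy)\le2e^{-c(\chi)d}.
\]
\end{lemma}

The third turns such conditional bounds into bounds on volume inside an ellipsoid that depends on the data.

\begin{lemma}\label{lem:volume}
Fix constants $c_1>0$ and $\tau\in(0,\infty]$, and any $b>0$. Let $\mathcal E=\{y:\|y\|_J\le b\}$.
Let $\mathcal B$ be a measurable random set with $\PP(y\in\mathcal B\mid Jy)\le3e^{-c_1d}$ for every $y$.
Then, with high probability, $\vol(\mathcal B\cap\mathcal E)\le e^{-c_1d/2}\vol(\mathcal E)$.
\end{lemma}

The last says that approximate solutions of the constraints are close to $\beta$.

\begin{lemma}\label{lem:rigid}
For every constant $\eta'>0$ there is a constant $\zeta\in(0,\frac18)$ such that each of the following holds with high probability.
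\begin{enumerate}
\item[(a)] If $n\ge(1+\eta')d$, then $\|Jy\|\ge\zeta\|y\|$ for all $y$.
\item[(b)] Let $r\ge\eta'd$ and $m=k+2$. Fix $R>0$, with $R\le\zeta$ if $\iota=1$. Then
\[
 s_{k+1}(Q^+(\beta+y))+\iota\|Jy\|>\zeta R\qquad\text{whenever }R/2\le\|y\|\le4R .
\]
\end{enumerate}
\end{lemma}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:hard}}

By \cite{vv}, finding the satisfying assignment of circuits that have exactly one is not possible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
A gate $z=\mathrm{NAND}(x,x')$ is equivalent to $x+x'+2z=2+w$ for a unique bit $w$.
So the same holds for integer systems $Ex=f$ with exactly one solution $x\in\{0,1\}^N$.

Index $d=2N+1$ coordinates by $\{0\}\cup I\cup I'$, with $|I|=|I'|=N$.
Consider the following equations in $l,v\in\RR^d$, for all $i\in I$ and $j\in I'$:
\begin{align*}
 &l_0v_0=l_0,\qquad l_iv_i=l_i,\qquad l_jv_j=0,\\
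 &l_0v_i+l_iv_0=2l_i,\qquad l_0v_j+l_jv_0=l_j,\qquad El_I=l_0f .
\end{align*}
Each scalar equation reads $l^\top(Pv-\pi)=0$, with $P$ symmetric and $\|P\|\le1$.
Those in the first line sum to $l^\top(v-\pi_0)=0$ for some $\pi_0$.
Create one environment with moments $(I_d,\pi_0)$, and one with moments $(2I_d+P,2\pi_0+\pi)$ for each equation.
These $m\ge2d$ environments have positive definite $\Sigma_e$.
The solutions $l$ for a given $v$ form the orthogonal complement $\mathcal U(v)$ of the gradients $g_e(v)$.

Let $\beta=(1,x,0)$. By substitution, $\mathcal U(\beta)$ contains the span $\mathcal U$ of $\beta$ and $\RR^{I'}$, which has dimension $r=N+1$.
Take $(X^e,\epsilon^e)$ centered and jointly Gaussian, with $\EE[X^e\epsilon^e]=-g_e(\beta)$ and a large enough noise variance.
Let $Z_1^e,Z_2^e$ be the components of $X^e$ along $\mathcal U,\mathcal U^\perp$, and let $Y^e=\beta^\top X^e+\epsilon^e$.
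This is an instance of the model with $c=r$.

For general position, we must show that $\dim\mathcal U(v)\le N$ for $v\ne\beta$.
If $v_0\ne1$, every solution has $l_0=0$ and hence $l_{I'}=0$.
If $v_0=1$, every solution has $l_I=l_0v_I$ and $l_0v_{I'}=0$.
A solution with $l_0\ne0$ would then force $v_{I'}=0$, $v_I\in\{0,1\}^N$ and $Ev_I=f$, that is, $v=\beta$.
So all solutions lie in $\RR^{I'}$.
Finally, rounding an estimate of $\beta$ with error below $\frac12$ gives $x$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We work on $\mathcal O$.
We show that $\|v-\beta\|\le R$ holds at the start, and that each iteration preserves it with high probability.
The radii are deterministic, and there are $O(\log(1/\varepsilon))$ of them, so a union bound completes the proof.
The constants $\theta,\delta,R_0$ are chosen separately for the three ranges of ranks, and $C$ is chosen last.

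\paragraph{The starting point.}
If $k\le d/3$, the claim is $\|\beta\|\le1$.
Otherwise $n\ge d/3$, and $v-\beta=-(\G^*\G)^{-1}\G^*B$, where $\G^*$ is the adjoint of $\G$.
For fixed unit $y$, (F1), (F2) and \eqref{eq:cov} give $\alpha n/16\le\|\G(y)\|_F^2\le2n$, except with probability $2e^{-dn/8}$.
A union bound over a net of small constant mesh gives $\G^*\G\succeq\Omega(d)I$.
The vector $\G^*B=\sum_jA_jB_j$ is centered Gaussian with covariance $\preceq\|B\|_F^2I/d$.
With high probability, its norm is at most $\sqrt2\|B\|_F\le2d/C$.
Thus $\|v-\beta\|=O(1/C)\le R_0$ for large $C$.

\paragraph{The effect of \textsc{Project}.}
Let $\|v-\beta\|\le R$.
By \eqref{eq:expand}, $\|F_v(\beta)\|\le12R^2$, so the convex set contains $\beta$.
The projection $v'$ is therefore within $R$ of both $\beta$ and $v$. Using \eqref{eq:expand} again,
\begin{equation}\label{eq:proj}
 \|v'-\beta\|\le R,\qquad \|J(v'-\beta)\|\le36R^2,\qquad \|J_v-J\|\le24R .
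\end{equation}

\paragraph{The effect of \textsc{Descend}.}
Let $\theta\le\frac12$ and $\delta=\theta^2/16$, and descend from $\beta+y$, where $t=\|y\|\le(1+\delta)R$.
If $t\le R/2$, the new error is at most $3R/4\le(1-\delta)R$.
If $t\ge R/2$, $\xi\ne0$ and $\langle\xi,y\rangle\ge\theta\|\xi\|t$, the new squared error is at most
\begin{equation}\label{eq:descend}
 t^2-\theta^2Rt+\theta^2R^2/4\le(1+\delta)^2R^2-\theta^2R^2/4=(1-\delta)^2R^2 .
\end{equation}

\paragraph{Medium ranks.}
Choose, in this order,
\begin{gather*}
 \chi=\frac{\eta}{2048},\quad c_1=c(\chi),\quad \theta=\theta(\chi),\quad \delta=\frac{\theta^2}{16},\quad K=\frac{16}{c_1},\quad \omega=\frac{\delta}{5K},\\
 \tau=\frac{\alpha^{3/2}\omega^2}{2},\quad r_1=\frac{288}{\alpha^5\chi},\quad \eta_1=\min\Big(\omega^2,\frac{\eta}{2r_1}\Big),\quad R_0=\frac{\tau}{36K}.
\end{gather*}
For $r_1\le r\le\eta_1d$, we have $p=\lceil\eta d/r\rceil-1\ge\eta d/(2r)\ge r_1$.

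\emph{Step 1: the traces are large.}
Fix $y$ with $R/2\le\|y\|\le2R$, and condition on $Jy$, or equivalently on $\G(y)^\top\beta$.
By Gaussian regression, $\G(y)$ is a fixed matrix of rank at most one plus a matrix $G'$ with independent, identically distributed, centered Gaussian columns.
These lie in $\beta^\perp$, where their covariance $\Sigma'$ is invertible and $\preceq4R^2I/d$.
The columns of $B$ also lie in $\beta^\perp$.
Write $\dist_i$ for the Frobenius distance to the matrices of rank at most $i$. Then
\[
 \dist_{k+1}(Q(\beta+y))^2\le\dist_k(B+G')^2\le\frac{4R^2}{d}\,\dist_k\big(\Sigma'^{-1/2}(B+G')\big)^2 .
\]
The last matrix is a standard Gaussian $(d-1)\times n$ matrix plus a fixed matrix of rank at most $k$.
Rotate so that the fixed matrix occupies the first $k$ rows, and take a $p$-dimensional subspace of the kernel of the first $k$ rows of the sum.
This subspace is independent of the other $r-1$ rows, so the restriction of the matrix to it has squared Frobenius norm $\chi^2_{(r-1)p}$.
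Removing this restriction leaves rank at most $k$.
By (F1), $\dist_{k+1}(Q)^2\le8rpR^2/d=s\min(r,p)/4$, except with conditional probability $e^{-rp/8}\le e^{-c_1d}$.
In that case, with $\lambda_1\ge\dots\ge\lambda_d$ the eigenvalues of $QQ^\top$,
\[
 \tr L\ge\sum_{i>k+1}(1-\lambda_i/s)\ge r-1-\tfrac14\min(r,p).
\]
Since $\tr L'=\tr L+p-r$, we obtain $\tr L\ge r/2$ and $\tr L'\ge p/2$.

\emph{Step 2: bad points have small volume.}
Set $r_0=r/2$ and $p_0=p/2$.
Then $r_0p_0\ge\eta d/8=256\chi d$, and $s\le256\max(r_0,p_0)\|y\|^2/d$ for $\|y\|\ge R/2$. So \eqref{eq:cond} holds.
Let $\mathcal B$ consist of the $y$ with $R/2\le\|y\|\le2R$ that are misleading or violate one of the two trace bounds.
By Step~1 and Lemma~\ref{lem:align}, we may apply Lemma~\ref{lem:volume}.
With high probability, $\mathcal B$ occupies at most a fraction $e^{-c_1d/2}$ of $\mathcal E=\{\|y\|_J\le(K+3)R\}$.

\emph{Step 3: shaking avoids the bad points.}
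By \eqref{eq:proj} and $R\le R_0$, we have $\|v'-\beta\|_J\le2R$, and the norms $\|\cdot\|_J$ and $\|\cdot\|_{J_v}$ are within a factor $1+1/K$ of each other.
Let $x$ be the added noise.
Given the data and the past iterations, $y=v'+x-\beta$ is uniform on a subset of $\mathcal E$ of relative volume at least
\[
 \big[(1+1/K)(1+3/K)\big]^{-d}\ge e^{-4d/K}=e^{-c_1d/4}.
\]
Hence $y\in\mathcal B$ with probability at most $e^{-c_1d/4}$.

\emph{Step 4: the noise is short.}
Let $J'$ consist of the first $n'=d-\lceil\omega^2d\rceil$ rows of $J$. These exist because $n\ge d-r\ge n'$.
The rows are independent Gaussian vectors with covariance $\succeq4\alpha^3I/d$.
By (F2), with high probability each of them is at distance at least $\alpha^{3/2}\omega/2$ from the span of the others.
The inverse squares of these distances are the diagonal entries of $(J'J'^\top)^{-1}$. Therefore
\[
 \tr(I+J^\top J/\tau^2)^{-1}\le d-n'+\tau^2\tr(J'J'^\top)^{-1}\le\lceil\omega^2d\rceil+\frac{4\tau^2d}{\alpha^3\omega^2}\le3\omega^2d .
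\]
By the comparison of norms in Step~3, the matrix $N=(I+J_v^\top J_v/\tau^2)^{-1}\preceq I$ has trace at most $12\omega^2d$.
Now $x=KRN^{1/2}z$, with $z$ uniform in the unit ball.
Concentration on the sphere gives $\|x\|\le KR(\sqrt{12}+1)\omega\le\delta R$ with high probability.
Thus $\|y\|\le(1+\delta)R$ and $y\notin\mathcal B$, and \textsc{Descend} leaves an error of at most $(1-\delta)R$.

\paragraph{Low ranks.}
If $r<r_1$, then $n\ge(1+\eta/(2r_1))d$ for large $d$.
Take $\zeta$ from Lemma~\ref{lem:rigid}(a), $\delta=\frac12$ and $R_0=\zeta/72$.
By \eqref{eq:proj}, $\|v'-\beta\|\le36R^2/\zeta\le R/2$.

\paragraph{High ranks.}
Take $\theta=\theta(1)$ and $\delta=\theta^2/16$, and then $\chi\ge1$ with $c(\chi)\ge4\log(2/\delta)$.
Take $\zeta$ from Lemma~\ref{lem:rigid}(b) with $\eta'=\eta_1$, let $M$ be a large absolute multiple of $1/\zeta$, and put
\[
 R_0=1/M,\qquad r_0=r/2,\qquad p_0=\max\big(144\alpha^{-5},\ 16M^2\chi/\eta_1^2\big).
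\]
Then \eqref{eq:cond} holds for all $\|y\|\ge R/2$, and $\tr L\ge d-n=r-1\ge r_0$ always.
Apply Lemmas~\ref{lem:align} and~\ref{lem:volume}, with $\tau=\infty$ and $b=2R$.
The shaken error is uniform on a ball of radius $\delta R$ inside $\mathcal E$.
So it is a misleading point of norm at least $R/2$ with probability at most $(2/\delta)^de^{-c(\chi)d/2}\le e^{-c(\chi)d/4}$.
As $\theta(\chi)\ge\theta$, \eqref{eq:descend} settles the case $\tr L'\ge p_0$.

Suppose that $\tr L'<p_0$ at the shaken point $v$, which satisfies $\|v-\beta\|\le2R$.
Every singular value of $Q(v)$ that is at most $MR$ contributes at least $\frac12$ to $\tr L'$.
Appending a column does not decrease the number of larger singular values, so $j\le2p_0+1$. The net thus has bounded size.

Put $\Pi_0=I-U_1U_1^\top$. In the rest of this proof, implied constants are absolute.
For $\|v'-v\|\le2R$ we have $\|Q^+(v')-Q^+(v)\|\le26R$, and so
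\begin{equation}\label{eq:blocks}
\begin{gathered}
 \|\Pi_0Q^+(v')V_1\|\le26R,\qquad \|U_1^\top Q^+(v')V_2\|\le26R,\\
 \|\Pi_0Q^+(v')V_2\|\le(M+26)R,\qquad \|(U_1^\top Q^+(v')V_1)^{-1}\|\le\frac1{(M-26)R}.
\end{gathered}
\end{equation}
The matrix $Q^+(\beta)$ has $k+2$ columns and rank at most $k$. Let $V_*$ consist of two orthonormal vectors in its kernel.
From $\|Q^+(v)V_*\|\le26R$ we get $\|V_1^\top V_*\|\le26/M$.
So $Z_*=V_2^\top V_*$ has both singular values in $[\frac12,1]$, and is within $M^{-2}$ of some net point $Z$.
By \eqref{eq:blocks},
\[
 \Pi_0Q^+(\beta)V_2Z=-\Pi_0Q^+(\beta)V_1V_1^\top V_*+\Pi_0Q^+(\beta)V_2(Z-Z_*)
\]
has norm $O(R/M)$.
If $\iota=1$, then $R\le1/M$, so the quadratic terms in \eqref{eq:expand} are also $O(R/M)$, and so is $F_v(\beta)$.
Since $\beta$ is feasible for the problem defining $v_Z$, we conclude, with $\tilde Q=Q^+(v_Z)$, that
\[
 \|\Pi_0\tilde QV_2Z\|+\iota\|F(v_Z)\|=O(R/M).
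\]
Define $V=V_2Z-V_1(U_1^\top\tilde QV_1)^{-1}U_1^\top\tilde QV_2Z$.
Then $U_1^\top\tilde QV=0$, and $\|\Pi_0\tilde QV\|=O(R/M)$ by \eqref{eq:blocks}.
Both singular values of $V$ are at least $\frac12$, so the min-max principle gives $s_{k+1}(\tilde Q)=O(R/M)$.

The point $v^+$ returned by \textsc{Search} scores at least as well as $v_Z$, and lies within $4R$ of $\beta$.
By \eqref{eq:expand},
\[
 s_{k+1}(Q^+(v^+))+\iota\|J(v^+-\beta)\|=O(R/M)\le\zeta R .
\]
Lemma~\ref{lem:rigid}(b) forces $\|v^+-\beta\|<R/2$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

The $m$ functions $v\mapsto v^\top g_e(v)$ vanish at $\beta$.
Their gradients there, $\Sigma_e\beta-b_e$, are independent nondegenerate Gaussian vectors, hence almost surely linearly independent.
Near $\beta$, their common zeros therefore form a manifold of dimension $d-m\ge r$.
Each such zero $v$ lies in the orthogonal complement of $g_1(v),\dots,g_m(v)$, which has dimension at least $r$. \qed

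\subsection{Proof of Proposition~\ref{prop:nuclear}}

We use the notation $\G,B$ and the bound \eqref{eq:cov}, which do not require $m\le2d$.
Let $B=UDV^\top$ be the compact singular value decomposition, and let $U_\perp,V_\perp$ be orthonormal complements.
The directional derivative of the nuclear norm at $B$ along $E$ is $\langle UV^\top,E\rangle+\|U_\perp^\top EV_\perp\|_*$.

The vector $z=\G^*(UV^\top)$ is Gaussian with covariance $\succeq\alpha kI/d$.
By (F2), $\|z\|\ge\sqrt{\alpha k}/4$ with probability at least $1-2^{-d}\ge\frac34$.
Take $y=-z/\|z\|$ and $E=\G(y)$, so that the first term equals $-\|z\|$.
The vector $y$ is a function of $\G(\cdot)V$, which is independent of $\G(\cdot)V_\perp$.
Hence $\EE\|U_\perp^\top EV_\perp\|_F^2\le rp/d$.
By Markov's inequality, the second term is at most $2\sqrt{\min(r,p)rp/d}<\sqrt{\alpha k}/4$ with probability at least $\frac34$.
When both events occur, $y$ is a descent direction. \qed

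\subsection{Proof of Lemma~\ref{lem:ramer}}

The map $z\mapsto z+\Psi(z)$ is a diffeomorphism of $\RR^N$ with positive Jacobian determinant.
Changing variables in the Gaussian integral gives
\[
 \EE\big[\det(I+D\Psi)\exp(-\langle\Psi,\Gamma\rangle-\tfrac12\|\Psi\|^2)\big]=1 .
\]
If $\|X\|\le\frac12$, then $|\tr X^i|\le2^{2-i}\|X\|_{HS}^2$ for $i\ge2$.
The series of the logarithm therefore gives $\log\det(I+X)\ge\tr X-\|X\|_{HS}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:align}}

Conditioning on $Jy$ is the same as conditioning on $w=\G(y)^\top\beta$.
Dividing $y$, $B$ and $\sqrt s$ by $\|y\|$, we may assume $\|y\|=1$. Fix a value of $w$ with $\|w\|\le12$.
Put $\Lambda=\tr L\cdot\tr L'$ and $a=r_0p_0/(\chi d)\ge1$.
Let $\mathcal T$ be the event that $\tr L\ge r_0$ and $\tr L'\ge p_0$.

\emph{Step 1: derivatives.}
Let $u=u(Q)=LQ$, so that $\langle\xi,z\rangle=\langle u,\G(z)\rangle$ for every $z$.
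Differentiating the inverse that defines $L$, and using $I-Q^\top LQ/s=L'$, gives
\begin{equation}\label{eq:du}
 Du[E]=LEL'-s^{-1}uE^\top u .
\end{equation}
The singular value decomposition shows that $\|u\|\le\sqrt s/2$, and that
\[
 \nu:=\|u\|_F^2/s=\tr\big(L(I-L)\big)=\tr\big(L'(I-L')\big)\le\min(\tr L,\tr L').
\]
Consequently, $\|Du\|\le\frac54$ and $\|Du\|_{HS}\le\|L\|_F\|L'\|_F+\nu\le2\sqrt\Lambda$.
On $\mathcal T$, \eqref{eq:cond} also gives $d\|u\|_F^2\le a\max(r_0,p_0)\,\nu\le a\Lambda$.

\emph{Step 2: conditioning.}
Regress $A_j$ on $w_j=\beta^\top A_jy$. This gives $A_j=\bar Aw_j+A_j'$, where the $A_j'$ are independent, identically distributed, centered Gaussian, and independent of $w$.
Since $\Var w_j\ge4\alpha^3/d$, the Cauchy--Schwarz inequality gives $\|\bar A\|_F\le\alpha^{-3/2}/2$.
We can thus write, for all unit $z$,
\[
 \G(z)=\bar Az\,w^\top+d^{-1/2}\,\Omega_z\Gamma ,
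\]
where $\Gamma$ is a standard Gaussian matrix with $n$ columns, independent of $w$, and $\Omega_z$ is deterministic with $\|\Omega_z\|\le1$.
From $\Var(x^\top A_j'y)=\min_{t\in\RR}\Var((x-t\beta)^\top A_jy)$ and \eqref{eq:cov},
\begin{equation}\label{eq:omega}
 \Omega_y\Omega_y^\top\succeq\alpha\big(I-\beta\beta^\top/\|\beta\|^2\big).
\end{equation}
On $\mathcal T$, the rank-one term is small. By \eqref{eq:cond},
\begin{equation}\label{eq:rankone}
 d\,|\langle u,\bar Az\,w^\top\rangle|\le3\alpha^{-3/2}d\sqrt s\le\frac{3\alpha^{-3/2}\,r_0p_0}{\sqrt{\chi\min(r_0,p_0)}}\le\frac{\alpha\Lambda}{4}.
\end{equation}

\emph{Step 3: an exponential inequality.}
Fix a unit $z$ and $\lambda=\alpha/(40a)$.
Apply Lemma~\ref{lem:ramer} to $\Psi(\Gamma)=\lambda\sqrt d\,\Omega_z^\top u$, where $u$ is evaluated at $Q=B+\bar Ay\,w^\top+d^{-1/2}\Omega_y\Gamma$.
By \eqref{eq:du},
\[
 D\Psi[E]=\lambda\big(\Omega_z^\top L\Omega_y\,E\,L'-s^{-1}\Omega_z^\top u\,E^\top\Omega_y^\top u\big).
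\]
This map has norm at most $5\lambda/4\le\frac12$.
The map $E\mapsto XE^\top X'$ has trace $\langle X,X'\rangle$, so
\[
 \tr D\Psi\ge\lambda\Theta_z,\qquad \Theta_z:=\tr(\Omega_z^\top L\Omega_y)\tr L'-\nu .
\]
On $\mathcal T$, Step~1 gives $\frac12\|\Psi\|_F^2+\|D\Psi\|_{HS}^2\le5a\lambda^2\Lambda=\lambda\alpha\Lambda/8$.
Also, \eqref{eq:rankone} gives $\langle\Psi,\Gamma\rangle\le\lambda(d\langle\xi,z\rangle+\alpha\Lambda/4)$. Hence
\begin{equation}\label{eq:mgf}
 \EE\Big[\mathbf 1_{\mathcal T}\exp\Big(\lambda\big(\Theta_z-d\langle\xi,z\rangle-\tfrac38\alpha\Lambda\big)\Big)\ \Big|\ w\Big]\le1 .
\end{equation}
Note that $\lambda\Lambda\ge\alpha\chi d/40$ on $\mathcal T$.

\emph{Step 4: the angle.}
For $z=y$, \eqref{eq:omega} and $\tr L\ge8/\alpha$ give $\Theta_y\ge\alpha\Lambda-2\tr L'\ge\frac34\alpha\Lambda$ on $\mathcal T$.
If moreover $d\langle\xi,y\rangle<\alpha\Lambda/4$, the exponent in \eqref{eq:mgf} is at least $\lambda\alpha\Lambda/8\ge c(\chi)d$.
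This event thus has conditional probability at most $e^{-c(\chi)d}$.

For every unit $z$, we have $\Theta_z\ge-2\Lambda$ on $\mathcal T$. Put $K_1=8+160/(\alpha\chi)$.
If $d\|\xi\|>K_1\Lambda$, then $d\langle\xi,z\rangle<-K_1\Lambda/2$ for some $z$ in a fixed $\frac12$-net of the sphere.
For that $z$, the exponent in \eqref{eq:mgf} is at least $\lambda\Lambda(K_1/2-3)\ge2d+c(\chi)d$.
The net has at most $5^d\le e^{2d}$ points, so the intersection of this event with $\mathcal T$ also has conditional probability at most $e^{-c(\chi)d}$.

On the rest of $\mathcal T$, we have $\xi\ne0$ and $\langle\xi,y\rangle/\|\xi\|\ge\alpha/(4K_1)=\theta(\chi)$. \qed

\subsection{Proof of Lemma~\ref{lem:volume}}

Whether a fixed $y$ belongs to $\mathcal E$ depends on the data only through $Jy$. By Fubini's theorem,
\[
 \EE\vol(\mathcal B\cap\mathcal E)\le3e^{-c_1d}\,\EE\vol(\mathcal E).
\]
So $\vol(\mathcal B\cap\mathcal E)\le e^{-3c_1d/4}\,\EE\vol(\mathcal E)$ with high probability.
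If $\tau=\infty$, the set $\mathcal E$ is deterministic and we are done.

Otherwise, $f=\log\vol(\mathcal E)$ equals a constant minus $\frac12\log\det(I+J^\top J/\tau^2)$.
Its gradient in $J$ is $-J(\tau^2I+J^\top J)^{-1}$, of Frobenius norm at most $\sqrt d/(2\tau)$.
As a vector, $J$ is Gaussian with covariance $\preceq I/d$.
So $f$ is a $1/(2\tau)$-Lipschitz function of a standard Gaussian vector.
It follows that $\EE e^f\le e^{\EE f+1/(8\tau^2)}$, and that $f\ge\EE f-\sqrt d$ except with probability $e^{-2\tau^2d}$.
In that case, $\EE\vol(\mathcal E)\le e^{c_1d/4}\vol(\mathcal E)$ for large $d$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

It suffices to bound the probability that a claim fails and $\mathcal O$ holds.
Here $C'$ and the implied constants do not depend on $\zeta$ or $R$, and $C'$ may grow from line to line.

\emph{Part (a).}
If a unit $y$ has $\|Jy\|<\zeta$, then $\|B^\top y\|\le13$.
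The unit vectors with the latter property form a deterministic set.
By (F3), it has a $\zeta$-net of size $(C'/\zeta)^d$ for the norm $\|y\|+\|B^\top y\|$.
Some net point must satisfy $\|Jy_0\|\le13\zeta$.
By (F2), the probability of this is at most $(C'/\zeta)^d(C'\zeta)^n\le C'^d\zeta^{\eta'd}$, which is at most $e^{-d}$ for small $\zeta$.

\emph{Part (b).}
Condition on $\hat\Sigma$, which leaves the law of the $A_j$ unchanged.
We may assume that $P=\hat\Sigma/\|\hat\Sigma\|\succeq I/(3\kappa)$, since this holds on $\mathcal O$.
Put $B^+=Q^+(\beta)$, $B'=B^+/R$ and $\G^+(y)=[\G(y),Py]$.
If the claim fails, then after dividing $y$ by $R$ there are $y$ with $\frac12\le\|y\|\le4$ and $V\in\RR^{m\times2}$ with orthonormal columns such that
\[
 \|(B'+\G^+(y))V\|\le\zeta,\qquad \iota\|Jy\|\le\zeta .
\]
In particular, $\|B'V\|\le53$ and $\iota\|B^\top y\|\le49$.

\emph{The nets.}
If $\iota=1$, let $h\le k$ be the number of singular values of $B^+$ that exceed one. If $\iota=0$, let $h=0$.
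Let $\Pi$ and $\Pi'$ be the orthogonal projections that remove the top $h$ left and right singular vectors of $B^+$, so that $\Pi B'=B'\Pi'$.
Every $V$ as above has $\|(I-\Pi')V\|\le53\zeta$, because $R\le\zeta$ when $h>0$.
Apply (F3) to the matrices $\Pi'V$.
We obtain an $O(\zeta)$-net of the orthonormal pairs with $\|B'V\|\le53$, for the norm $\|V\|+\|\Pi B'V\|$, of size $(C'/\zeta)^{2(m-h)}$.

Next, note that $\iota\|B^\top\Pi y\|\le\|\Pi y\|$ for all $y$.
Approximate $\Pi y$ by a Euclidean $\zeta$-net of size $(C'/\zeta)^{d-h}$.
Approximate $(I-\Pi)y$ by a $\zeta$-net of size $(C'/\zeta)^h$ for the norm $\|\cdot\|+\|B^\top\cdot\|$.
Among the sums $y_0$ of two such net points, keep those with $\|y_0\|\ge\frac14$.
None of these nets depends on the $A_j$. Some pair $(V_0,y_0)$ must satisfy
\begin{equation}\label{eq:net}
 \|\Pi(B'+\G^+(y_0))V_0\|=O(\zeta),\qquad \iota\|Jy_0\|=O(\zeta).
\end{equation}

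\emph{One matrix $V_0$.}
After an orthogonal change of its two columns, these are $(x_1,0)$ and $(\varphi x_2,\sqrt{1-\varphi^2})$, where $\varphi\in[0,1]$ and $x_1,x_2\in\RR^n$ are orthonormal.
Complete them to an orthonormal basis $x_1,\dots,x_n$.
The matrices $\tilde A_i=\sum_j(x_i)_jA_j$ are independent copies of $W$, and $\|\tilde A_2\|\le12$ on $\mathcal O$.
By \eqref{eq:net}, each of the vectors
\[
 \Pi\tilde A_1y_0,\qquad \Pi\big(\varphi\tilde A_2+\sqrt{1-\varphi^2}\,P\big)y_0,\qquad \iota\,(\beta^\top\tilde A_iy_0)_{i\ge3}
\]
lies within $O(\zeta)$ of a deterministic target. The second target does not depend on $y_0$.
For fixed $y_0$, the three conditions are independent.
As $d-h\ge\eta'd$, (F2) bounds the probability of the first by $(C'\zeta)^{d-h}$.
Since $n-2=k-1\ge d/4$ when $\iota=1$, it bounds that of the third by $(C'\zeta)^{\iota(k-1)}$.

We claim that the expected number of $y_0$ for which the second condition and $\|\tilde A_2\|\le12$ both hold is at most $C'^d\zeta^{-h}$.
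If $\varphi\ge1/(100\kappa)$, each of the $(C'/\zeta)^d$ points has probability at most $(C'\zeta)^{d-h}$ by (F2).
If $\varphi<1/(100\kappa)$ and $\|\tilde A_2\|\le12$, then $\varphi\tilde A_2+\sqrt{1-\varphi^2}\,P\succeq I/(5\kappa)$.
For each value of $(I-\Pi)y_0$, the condition then confines $\Pi y_0$ to a ball of radius $O(\zeta)$.
This ball holds at most $C'^d$ net points by (F3), which proves the claim.

\emph{Conclusion.}
Summing over $V_0$, the probability of failure is at most
\[
 C'^d\,\zeta^{-2(m-h)}\,\zeta^{-h}\,\zeta^{d-h}\,\zeta^{\iota(k-1)}=C'^d\,\zeta^{\,d-2k-4+\iota(k-1)} .
\]
The exponent of $\zeta$ is at least $d/3-4$ if $\iota=0$, and equals $r-5\ge\eta'd-5$ if $\iota=1$.
A small enough constant $\zeta$ makes the bound at most $e^{-d}$. \qed

\end{document}
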